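# THE RANK OF NOISE-CONSTRAINED NUCLEAR NORM MINIMIZERS AND LOWER BOUNDS FOR THE LINEARIZED ALTERNATING DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan proved that the linearized alternating direction method (LADM) converges for nuclear norm minimization with a bound on the residual. They set this bound equal to the norm of the noise, and at high sample ratios they observed outputs of the correct rank. We show that, in large dimensions, the limit of the method does not have this property.

We consider an $n\times n$ matrix of rank $r\le n^{1-c}$ with uniformly random singular vectors, sampled at a fixed rate with small Gaussian noise. With high probability every solution has rank $(0.811\ldots+o(1))\,r^{3/5}n^{2/5}$, whatever the sampling rate and however small the noise. The formula extends to rectangular matrices of bounded aspect ratio and to nearby residual bounds. Under a further signal-to-noise condition, we find the sharp threshold for exact rank recovery. Finally, if the sampling rate is below one and the LADM starts from zero, reducing both the primal and the multiplier error by a certain constant factor takes at least a constant times the square root of the signal-to-noise ratio in iterations, for every fixed penalty parameter.

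## 1. Introduction

Suppose that a matrix $X^*\in\mathbb R^{m\times n}$ of rank $r$ is observed through $b=\mathcal AX^*+\omega\in\mathbb R^p$. Here $\mathcal AX=X_\Omega$ collects the entries in an index set $\Omega$, and $\omega$ is noise. Two standard reconstruction models are

$$\min_X\ \|X\|_*+\frac1{2\mu}\|\mathcal AX-b\|^2 \tag{1.1}$$

and

$$\min_X\ \{\|X\|_*:\ \|\mathcal AX-b\|\le\delta\}, \tag{1.2}$$

where $\|\cdot\|_*$ is the nuclear norm. Let $\mathcal D_a$ be the shrinkage operator, which replaces each singular value $s$ by $(s-a)_+$. The LADM of Yang and Yuan [19] for (1.2) is

$$\begin{aligned}
z^{k+1}&=\mathcal P_{\{\|z\|\le\delta\}}(\mathcal AX^k-b-\lambda^k/\beta),\\
X^{k+1}&=\mathcal D_{\tau/\beta}\big(X^k-\tau\mathcal A^*(\mathcal AX^k-z^{k+1}-b-\lambda^k/\beta)\big),\\
\lambda^{k+1}&=\lambda^k-\beta(\mathcal AX^{k+1}-z^{k+1}-b),
\end{aligned}\tag{1.3}$$

where $\mathcal P$ denotes Euclidean projection. It converges for all $\beta>0$ and $0<\tau<1$ [19, Theorem 4.3].

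Each step is implemented by a partial singular value decomposition (SVD), so its cost depends on the rank of the iterate. The experiments on (1.2) in [19] use $\delta=\|\omega\|$, which is the discrepancy principle with exact knowledge of the noise norm. They stop after a few dozen iterations, and at high sample ratios the outputs are reported to have rank $r$ [19, Section 6.4]. This suggests strengthening the convergence theorem in two ways: the limit should have rank $O(r)$, and the speed of convergence should not deteriorate as the noise decreases. We prove that both strengthenings are false for typical instances of the following model.

**Assumption A.** The constants $c_0,C_0>0$ and $q\in(0,1]$ are fixed, and $n\to\infty$ with $n\le m\le C_0n$ and $1\le r\le n^{1-c_0}$.

1. Each index belongs to $\Omega$ independently with probability $q$.
2. $\omega=\sigma\mathcal AG$, where $G$ has independent standard normal entries and $\sigma=\sigma_n>0$.
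3. $X^*=U\Sigma V^\top$, where $U$ and $V$ are uniformly distributed matrices with $r$ orthonormal columns. The matrix $\Sigma$ is deterministic and diagonal, with diagonal entries at least $c_0\sigma n$.
4. $U,V,\Omega,G$ are independent.

After conditioning on the singular values, this covers the products of Gaussian factors used in [19], for any bounded $\sigma$. It also covers randomly sampled two-dimensional DCT coefficients, since that transform multiplies $X$ on both sides by orthogonal matrices.

Define

$$K=\left(\frac{125}{18\pi^2}\,\frac{r^3m^2n^2}{(\sqrt m+\sqrt n)^4}\right)^{1/5},\qquad t=\frac{\delta^2-\|\omega\|^2}{\sigma^2r\sqrt{mn}}. \tag{1.4}$$

Our main result, Theorem 4.2, states that under Assumption A, if $t$ is bounded in probability, then every solution $\hat X$ of (1.2) satisfies

$$\operatorname{rank}\hat X=\big((2-t)_+^{3/5}+o_P(1)\big)K. \tag{1.5}$$

For $m=n$ and $\delta=\|\omega\|$, the leading term is

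$$\Big(\frac{125}{36\pi^2}\Big)^{1/5}r^{3/5}n^{2/5}=0.811\ldots\,r^{3/5}n^{2/5}.$$

It depends on neither $q$ nor $\sigma$, and its ratio to $r$ tends to infinity. Conversely, if $t$ exceeds $2$ by a constant and the nonzero singular values of $X^*$ are much larger than $\sigma r\sqrt n$, then the rank is exactly $r$ with high probability.

The exponents have a simple heuristic explanation. Take $\sigma=1$ and $\mu=\sqrt q\,\theta$. Fitting a matrix of rank $r$ lowers the squared residual by about $r(m+n)$, and shrinkage raises it by about $r\theta^2$. These effects balance at $\theta=\sqrt{m+n}$. Suppressing the noise, however, requires $\theta\ge\sqrt m+\sqrt n$. The difference of $2r\sqrt{mn}$ must be absorbed by singular values at the edge of the noise spectrum, where the density vanishes like a square root. The main work is to justify this calculation for $q<1$, when the solution has no closed form and $\mathcal A$ annihilates some matrices of rank one.

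Our second result, Theorem 5.2, concerns (1.3) started from zero, with $q<1$ and $\delta=\|\omega\|$. For every $\beta>0$ and $\tau\in(0,1]$, at least a constant times $(\|X^*\|_F/(\sigma n))^{1/2}$ iterations are needed before the relative errors of $X^k$ and $\lambda^k$ are both at most $\frac12\sqrt{1-q}$.

We write $s_i(B)$ for the singular values of $B$ in decreasing order, $\|B\|_2=s_1(B)$, and $\circ$ for the entrywise product. "With high probability" means with probability tending to one, and $o_P,O_P$ have their usual meaning. We write $x\prec y$ if, for all $a,D>0$, we have $\mathbb P(x>n^ay)\le n^{-D}$ for large $n$. The constants $C$ may depend on $c_0,C_0,q$ and on the parameter $L$ below, but never on the parameter $\eta$.

Section 2 collects preliminaries. Sections 3 and 4 determine the rank for (1.1) and (1.2), respectively. Section 5 derives the lower bounds for the LADM, Section 6 discusses related work, and Section 7 concludes.

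## 2. Preliminaries

### 2.1. Normalization

In the proofs of Sections 2–4 we rescale so that $\sigma=1$. Let $\mathcal P_\Omega=\mathcal A^*\mathcal A$, and put

$$\mathcal Q=q^{-1}\mathcal P_\Omega,\quad W=q^{-1/2}\mathcal P_\Omega G,\quad M=\sqrt q\,X^*,\quad H=\sqrt q\,(X-X^*).$$

The entries of $W$ are independent, with mean zero, variance one and bounded moments. We define the matrix $\Xi$ by $(\mathcal Q-\mathcal I)B=\Xi\circ B$. Since

$$\|\mathcal AX-b\|^2-\|\omega\|^2=\langle H,\mathcal QH\rangle-2\langle W,H\rangle, \tag{2.1}$$

problem (1.1) with $\mu=\sqrt q\,\theta$ is equivalent to minimizing

$$F_\theta(H)=\tfrac12\langle H,\mathcal QH\rangle-\langle W,H\rangle+\theta\big(\|M+H\|_*-\|M\|_*\big).$$

Let $v(\theta)=\min F_\theta$. We use the scales

$$\epsilon=(r/n)^{2/5},\qquad h=\epsilon\sqrt n,\qquad N=\sqrt{rn\epsilon}.$$

They satisfy $n^{-2/5}\le\epsilon\le n^{-2c_0/5}$ and

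$$K\asymp n\epsilon^{3/2},\quad Kh^2\asymp N^2=hr\sqrt n,\quad r\asymp\epsilon K,\quad \sqrt r=\epsilon^{1/4}h,\quad r=\epsilon^{3/4}N. \tag{2.2}$$

Finally, let $\theta_\pm=\sqrt m\pm\sqrt n$. For fixed $L\ge2$, let $I_L=[\theta_+-Lh,\ L\theta_+]$.

### 2.2. The edge of the noise spectrum

Let

$$\varrho(x)=\frac{\sqrt{(\theta_+^2-x)(x-\theta_-^2)}}{2\pi x},\qquad \theta_-^2\le x\le\theta_+^2,$$

and define $\gamma_i$ by $\int_{\gamma_i}^{\theta_+^2}\varrho=i$. We use the rigidity and delocalization theorems of [2, Theorems 2.8 and 2.10, Remark 2.11]. They state that, uniformly for $i\le n/2$, the singular values and unit singular vectors $u_i,v_i$ of $W$ satisfy

$$|s_i(W)^2-\gamma_i|\prec n^{1/3},\qquad \|u_i\|_\infty+\|v_i\|_\infty\prec n^{-1/2}. \tag{2.3}$$

Put $\nu(\theta)=\#\{i:s_i(W)>\theta\}$ and

$$\varphi(\theta)=\frac{4a}{15}\,\frac{(\theta_+^2-\theta^2)_+^{5/2}}{r\sqrt{mn}},\qquad a=\frac{(mn)^{1/4}}{\pi\theta_+^2}.$$

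**Lemma 2.1.** *Fix $L$. Outside an event of probability smaller than every power of $1/n$, we have*

$$\|W\|_2\le\theta_++1,\qquad \nu(\theta_+-\sqrt{\epsilon n})\le Cn\epsilon^{3/4},$$

*and, uniformly for $\theta\ge\theta_+-Lh$,*

$$\nu(\theta)=\big(\varphi(\theta)^{3/5}+o(1)\big)K,\qquad \sum_i\big(s_i(W)^2-\theta^2\big)_+=\big(\varphi(\theta)+o(1)\big)r\sqrt{mn}. \tag{2.4}$$

*In particular, $\|\mathcal D_\theta W\|_*\le Cr\sqrt n$ and $\|\mathcal D_\theta W\|_F\le CN$ for these $\theta$.*

*Proof.* By (2.3) we may assume that $|s_i(W)^2-\gamma_i|\le\sqrt n$ for all $i\le n/2$. This error is $o(n\epsilon)$. For $0\le y=o(n)$ we have $\varrho(\theta_+^2-y)=(1+o(1))a\sqrt y$. The first two bounds follow.

For $\theta\ge\theta_+-Lh$ we have $(\theta_+^2-\theta^2)_+=O(n\epsilon)$, and so

$$\nu(\theta)=\tfrac23a(\theta_+^2-\theta^2)_+^{3/2}+o(K).$$

The fifth power of the main term is $\frac{125}{18}a^2(\varphi(\theta)r\sqrt{mn})^3=\varphi(\theta)^3K^5$. This proves the first formula in (2.4). The second follows by integrating $\nu(\sqrt x)$ over $x\ge\theta^2$, since $Kn\epsilon\asymp rn$. Finally, $\mathcal D_\theta W$ has rank $O(K)$ and spectral norm $O(h)$. □

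### 2.3. The tangent space

Let $T=\{AV^\top+UB^\top\}$, $P_U=UU^\top$ and $P_V=VV^\top$. Elements of $T$ have rank at most $2r$, and

$$\mathcal P_{T^\perp}B=(I-P_U)B(I-P_V),\qquad \|\mathcal P_TB\|_F^2\le\|P_UB\|_F^2+\|BP_V\|_F^2. \tag{2.5}$$

For a positive semidefinite matrix $R$, let $\operatorname{dg}(R)$ be its largest diagonal entry. We need the standard estimates

$$\operatorname{dg}(P_U)+\operatorname{dg}(P_V)\prec r/n,\qquad \|\Xi\|_2\prec\sqrt n,\qquad \|\mathcal P_T\mathcal Q\mathcal P_T-\mathcal P_T\|\prec\sqrt{r/n}. \tag{2.6}$$

The first is concentration on the sphere, and the second is the norm bound for matrices with independent bounded centered entries. The third follows from the first by [5, Theorem 4.1].

When the last norm in (2.6) is at most $1/2$, let $\mathcal G=(\mathcal P_T\mathcal Q\mathcal P_T)^{-1}\mathcal P_T$, the inverse being taken on $T$. Otherwise let $\mathcal G=0$. Then $\mathcal G$ is self-adjoint, $\|\mathcal G\|\le2$, and $\|\mathcal G-\mathcal P_T\|\prec\sqrt{r/n}$.

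Given $U$ and $V$, the quadratic form $\|\mathcal P_TW\|_F^2$ has mean $r(m+n-r)$ and variance $O(rn)$. Also, $\mathbb E\mathcal P_T=\frac{r(m+n-r)}{mn}\mathcal I$. Hence, for every matrix $S$ that is a function of $W$,

$$\|\mathcal P_TW\|_F^2=(1+o_P(1))\,r(m+n),\qquad \|\mathcal P_TS\|_F=O_P(\sqrt{r/n})\,\|S\|_F. \tag{2.7}$$

**Lemma 2.2.** *For every $H$,*

$$0\le\|M+H\|_*-\|M\|_*-\langle UV^\top,H\rangle-\|\mathcal P_{T^\perp}H\|_*\le\frac{\|\mathcal P_TH\|_F^2}{s_r(M)}.$$

*Proof.* The first inequality holds because $UV^\top+Z$ is a subgradient of the nuclear norm at $M$ whenever $Z\in T^\perp$ and $\|Z\|_2\le1$.

For the second, the triangle inequality lets us assume $H\in T$. Write $H=AV^\top+UB^\top$ with $V^\top B=0$, so that $\|H\|_F^2=\|A\|_F^2+\|B\|_F^2$. With $D=\sqrt q\,\Sigma$,

$$M+H=(UD^{1/2}+AD^{-1/2})(VD^{1/2}+BD^{-1/2})^\top-(AD^{-1/2})(BD^{-1/2})^\top.$$

Applying $\|B_1B_2^\top\|_*\le\frac12(\|B_1\|_F^2+\|B_2\|_F^2)$ to both products gives

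$$\|M+H\|_*\le\operatorname{tr}D+\operatorname{tr}(U^\top A)+\|H\|_F^2/s_r(M),$$

which is the claim. □

## 3. The rank of the solutions of (1.1)

We construct an explicit approximate solution, show that every solution is close to it on $\Omega$, and then deduce the rank.

### 3.1. An approximate solution

For two parameters $\vartheta$ and $\theta$, define

$$S_0=\mathcal D_\vartheta W,\quad Y=\mathcal G(W-\mathcal QS_0-\theta UV^\top),\quad H_0=Y+S_0,\quad E=\Xi\circ H_0. \tag{3.1}$$

We need $\|E\|_2$ to be much smaller than $h$, although $H_0$ depends on $\Xi$. We use two published inequalities.

- A centered Gaussian $m\times n$ matrix $Z$ satisfies [18, Theorem 4.1.1]
$$(\mathbb E\|Z\|_2)^2\le2\log(m+n)\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}. \tag{3.2}$$
- If $f$ is a Lipschitz matrix-valued map and $G'$ is an independent copy of $G$, then [17, Theorem 2.2]
$$\mathbb E\|f(G)-\mathbb Ef(G)\|_2\le\tfrac\pi2\,\mathbb E\|f'(G)[G']\|_2. \tag{3.3}$$

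**Lemma 3.1.** *Fix $\Xi$. Let $Z$ be a centered Gaussian matrix such that $\mathbb E\langle Z,B\rangle^2\le\sum_l\langle B,R_lBR_l'\rangle$ for all $B$, where the $R_l,R'_l$ are positive semidefinite. Then*

$$(\mathbb E\|\Xi\circ Z\|_2)^2\le2\log(m+n)\,\|\Xi\|_2^2\sum_l\operatorname{dg}(R_l)\operatorname{dg}(R_l').$$

*Proof.* Let $\xi_j$ be the columns of $\Xi$. For a unit vector $x$,

$$\mathbb E\|(\Xi\circ Z)^\top x\|^2=\sum_j\mathbb E\langle Z,(x\circ\xi_j)e_j^\top\rangle^2\le\sum_l\operatorname{dg}(R_l')\,x^\top(R_l\circ\Xi\Xi^\top)x.$$

By the Schur product theorem, $\|R_l\circ\Xi\Xi^\top\|_2\le\operatorname{dg}(R_l)\|\Xi\|_2^2$. The transposed bound is proved in the same way, and (3.2) applies. □

**Lemma 3.2.** *If $\vartheta=\theta_++O(h)$ is deterministic, then $\sup_{\theta\in I_L}\|E\|_2=o_P(h)$.*

*Proof.* We treat the three terms of

$$E=\Xi\circ S_0+\Xi\circ\mathcal G(W-\mathcal QS_0)-\theta\,\Xi\circ\mathcal G(UV^\top).$$

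The conditional expectations below are always bounded by a power of $n$. Thus the $\prec$ bounds on them also hold for their expectations.

*First term.* Given $\Omega$, the map $G\mapsto S_0$ is Lipschitz and odd, so it has mean zero. Almost surely $\vartheta$ is not a singular value of $W$. The derivative $\mathcal J$ of $\mathcal D_\vartheta$ at $W$ is then self-adjoint and has the following form in the singular bases of $W$; see, e.g., [6].

Write $f(s)=(s-\vartheta)_+$ and $s_i=s_i(W)$, with $s_i=0$ for $i>n$. For $i,j\le n$, the symmetric and antisymmetric parts of the pair of entries $(i,j),(j,i)$ are multiplied by

$$\frac{f(s_i)-f(s_j)}{s_i-s_j}\quad\text{and}\quad\frac{f(s_i)+f(s_j)}{s_i+s_j},$$

respectively, with limiting values when a denominator vanishes. An entry $(i,j)$ with $i>n$ is multiplied by $f(s_j)/s_j$.

These factors lie in $[0,1]$, and they vanish if $\max(s_i,s_j)<\vartheta$. Put $\vartheta_2=\theta_+-\sqrt{\epsilon n}$. If $\min(s_i,s_j)\le\vartheta_2$, the factors are at most

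$$\chi:=\min\{1,\ f(s_1)/(\vartheta-\vartheta_2)\}\prec\sqrt\epsilon.$$

Let $\Pi_1,\Pi_1'$ be the left and right singular projections of $W$ for the singular values above $\vartheta$. Let $\Pi_2,\Pi_2'$ be those for the singular values above $\vartheta_2$. Then

$$\|\mathcal JB\|_F^2\le\|\Pi_1B\Pi_2'\|_F^2+\|\Pi_2B\Pi_1'\|_F^2+\chi^2\big(\|\Pi_1B\|_F^2+\|B\Pi_1'\|_F^2\big).$$

By (2.3) and Lemma 2.1, the diagonal entries of $\Pi_1,\Pi_1'$ are $\prec\epsilon^{3/2}$, and those of $\Pi_2,\Pi_2'$ are $\prec\epsilon^{3/4}$.

The derivative of $S_0$ in the direction $G'$ is $Z=q^{-1/2}\mathcal J\mathcal P_\Omega G'$. It satisfies $\mathbb E_{G'}\langle Z,B\rangle^2\le q^{-1}\|\mathcal JB\|_F^2$. Lemma 3.1 gives

$$\mathbb E_{G'}\|\Xi\circ Z\|_2\prec\sqrt n\,(\epsilon^{9/4}+\epsilon^{5/2})^{1/2}\le2\epsilon^{1/8}h.$$

By (3.3), $\mathbb E\|\Xi\circ S_0\|_2\prec\epsilon^{1/8}h$.

*Second term.* Given $\Omega,U,V$, the map $G\mapsto\mathcal G(W-\mathcal QS_0)$ is odd and $C$-Lipschitz, with values in $T$. Its derivative $Z$ in the direction $G'$ therefore satisfies $\mathbb E_{G'}\langle Z,B\rangle^2\le C\|\mathcal P_TB\|_F^2$. By (2.5), (2.6), Lemma 3.1 and (3.3), the expected norm of the second term is $\prec\sqrt r=\epsilon^{1/4}h$.

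*Third term.* Let $\Gamma=OP$ be the polar decomposition of an independent standard Gaussian $r\times r$ matrix. Replacing $U$ by $UO$ changes neither $\mathcal G$ nor the law of $(U,V,\Omega)$. So it suffices to bound $\Xi\circ\mathcal G(UOV^\top)$.

The factors $O$ and $P$ are independent, and $\mathbb EP=c_rI$. Since $\mathbb E\operatorname{tr}P^2=r^2$ and $\mathbb E\operatorname{tr}P^4\le3r^3$, Hölder's inequality gives $c_r\ge\sqrt{r/3}$. By Jensen's inequality,

$$\mathbb E_O\|\Xi\circ\mathcal G(UOV^\top)\|_2\le\sqrt{3/r}\;\mathbb E_\Gamma\|\Xi\circ Z\|_2,\qquad Z=\mathcal G(U\Gamma V^\top).$$

Moreover,

$$\mathbb E_\Gamma\langle Z,B\rangle^2=\|U^\top(\mathcal GB)V\|_F^2\le2\|P_UBP_V\|_F^2+2\|\mathcal G-\mathcal P_T\|^2\|\mathcal P_TB\|_F^2.$$

Lemma 3.1 gives $\mathbb E_\Gamma\|\Xi\circ Z\|_2\prec r/\sqrt n$. As $\theta\le C\sqrt n$, the supremum of the norm of the third term has expectation $\prec\sqrt r$.

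Since $\epsilon\le n^{-2c_0/5}$, Markov's inequality completes the proof. □

Now fix $\eta\in(0,1)$. For $\theta\in I_L$, choose $\vartheta$ in (3.1) to be the largest point of the grid

$$\{\theta_++h-j\eta h:\ j=0,1,2,\dots\}$$

that does not exceed $\theta-\eta h$. The number of grid points used is bounded independently of $n$. Define also

$$v_0(\theta)=-\tfrac12\|\mathcal P_TW-\theta UV^\top\|_F^2-\tfrac12\|\mathcal D_\theta W\|_F^2.$$

**Lemma 3.3.** *With high probability, the following statements hold for all $\theta\in I_L$.*

(a) *$\|E\|_2\le\eta h/2$, $\|H_0\|_F\le C\sqrt{rn}$, and $|v(\theta)-v_0(\theta)|\le C\eta N^2$.*

(b) *If $F_\theta(H)\le v(\theta)+\eta N^2$, then $\Delta=H-H_0$ satisfies*

$$\|\mathcal P_\Omega\Delta\|_F^2\le C\eta N^2,\qquad \|\mathcal P_{T^\perp}\Delta\|_*\le Cr\sqrt n,\qquad\|\Delta\|_F\le Cr\sqrt n.$$

(c) *If $S_0=0$ and $H$ minimizes $F_\theta$, then $\|\mathcal P_\Omega\Delta\|_F^2\le Crn^{3/2}/s_r(M)$.*

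*Proof.* Apply Lemma 3.2 and (2.7) at each grid point. This gives the bound on $E$, and $\|\mathcal P_TS_0\|_F=O_P(N\sqrt{r/n})$. Either $\theta-\vartheta\le2\eta h$, or $\vartheta=\theta_++h$ and $S_0=0$. In both cases

$$(\theta-\vartheta)\|S_0\|_*\le C\eta N^2. \tag{3.4}$$

By the definition of $Y$,

$$W-\mathcal QH_0=W-S_0-Y-E=\theta UV^\top+\Lambda_\perp,\qquad\Lambda_\perp:=\mathcal P_{T^\perp}(W-S_0-E). \tag{3.5}$$

We have $\|\Lambda_\perp\|_2\le\vartheta+\eta h/2\le\theta-\eta h/2$, and therefore

$$g(H):=\theta\|\mathcal P_{T^\perp}H\|_*-\langle\Lambda_\perp,H\rangle\ge\tfrac12\eta h\|\mathcal P_{T^\perp}H\|_*. \tag{3.6}$$

Substitute $W=\mathcal QH_0+\theta UV^\top+\Lambda_\perp$ into $F_\theta$ and use Lemma 2.2. For every $H$, with $\Delta=H-H_0$, we obtain

$$F_\theta(H)=-\tfrac12\langle H_0,\mathcal QH_0\rangle+\tfrac12\langle\Delta,\mathcal Q\Delta\rangle+g(H)+R(H), \tag{3.7}$$

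where $0\le R(H)\le\theta\|\mathcal P_TH\|_F^2/s_r(M)$.

We next bound $R(H_0)$ and $g(H_0)$. By (3.5) and (2.5),

$$\mathcal P_TH_0=\mathcal P_TW-\theta UV^\top-\mathcal P_TE,\qquad\|\mathcal P_TE\|_F\le\eta h\sqrt r. \tag{3.8}$$

Since $\mathcal P_{T^\perp}H_0=\mathcal P_{T^\perp}S_0$, it follows that $\|H_0\|_F\le C\sqrt{rn}$ and $\|H_0\|_*\le Cr\sqrt n$. In particular,

$$R(H_0)\le Crn^{3/2}/s_r(M)\le CN^2/h=o(N^2). \tag{3.9}$$

The identity $\langle W-S_0,S_0\rangle=\vartheta\|S_0\|_*$ gives

$$\langle\Lambda_\perp,H_0\rangle\ge(\vartheta-\|E\|_2)\|S_0\|_*-\|\mathcal P_TW\|_F\|\mathcal P_TS_0\|_F.$$

The last product is $O_P(rN)=o_P(N^2)$. Hence $g(H_0)\le C\eta N^2$ by (3.4). Now (3.7) shows that

$$0\le v(\theta)+\tfrac12\langle H_0,\mathcal QH_0\rangle\le C\eta N^2. \tag{3.10}$$

To finish (a), expand

$$\langle H_0,\mathcal QH_0\rangle=\|\mathcal P_TH_0\|_F^2+\|S_0\|_F^2-\|\mathcal P_TS_0\|_F^2+\langle E,H_0\rangle.$$

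The last two terms are $O(\eta N^2)$. By (3.8), the first term differs from $\|\mathcal P_TW-\theta UV^\top\|_F^2$ by $O(\eta N^2)$. The second differs from $\|\mathcal D_\theta W\|_F^2$ by at most $2(\theta-\vartheta)\|S_0\|_*$. This proves (a).

For $H$ as in (b), equations (3.7) and (3.10) give $\frac12\langle\Delta,\mathcal Q\Delta\rangle+g(H)\le C\eta N^2$. Together with (3.6), this proves the first two bounds. The third follows from (2.6), because

$$\|\mathcal P_T\Delta\|_F\le C\|\mathcal P_\Omega\mathcal P_T\Delta\|_F\le C\big(\|\mathcal P_\Omega\Delta\|_F+\|\mathcal P_{T^\perp}\Delta\|_*\big).$$

In case (c) we have $g(H_0)=0$. The inequality $F_\theta(H)\le F_\theta(H_0)$ then gives $\frac12\langle\Delta,\mathcal Q\Delta\rangle\le R(H_0)$, and (3.9) applies. □

### 3.2. Passing to the unobserved entries

Lemma 3.3 controls $\Delta$ accurately only on $\Omega$. The next lemma extends such control to all entries outside a few rows and columns.

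**Lemma 3.4.** *With high probability, the following holds for all $B\in\mathbb R^{m\times n}$ and $\alpha\in(0,1)$. By setting at most $\alpha n$ rows and $\alpha n$ columns of $B$ to zero, one can obtain a matrix $B'$ with*

$$\|B'\|_F\le C\|\mathcal P_\Omega B\|_F+\frac{C\log^{3/2}n}{\alpha\sqrt n}\,\|B\|_*.$$

*Proof.* By scaling, assume $\|B\|_*=\alpha n$. Write $B=B_1B_2^\top$ with $\|B_1\|_F^2=\|B_2\|_F^2=\alpha n$. Set to zero the rows of $B_1$ and $B_2$ whose norm exceeds one. The entries of the resulting product $B'$ are inner products of vectors of norm at most one. It suffices to prove, simultaneously for all matrices $B'$ of this form, that

$$\|B'\|_F^2\le C\|\mathcal P_\Omega B'\|_F^2+Cn\log^3n. \tag{3.11}$$

Fix a level $u=2^{-j}\in[n^{-1/2},1]$. By the Johnson–Lindenstrauss lemma, the $m+n$ vectors can be mapped into the ball of radius $2$ in dimension $\ell=\lceil Cu^{-2}\log n\rceil$, changing each inner product by at most $u/8$. Round the images to a fixed $(u/32)$-net of this ball with at most $(129/u)^\ell$ points. This changes each inner product by at most a further $u/8$.

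Thus there is a deterministic family $\mathcal N_u$, with $\log|\mathcal N_u|\le Cu^{-2}n\log^2n$, that approximates every $B'$ entrywise within $u/4$.

For $\tilde B\in\mathcal N_u$, let $J=\{(i,j):|\tilde B_{ij}|\ge3u/4\}$. Chernoff's bound gives $\mathbb P(|J\cap\Omega|<q|J|/2)\le e^{-q|J|/8}$. By a union bound, with high probability all these sets, at all levels, satisfy

$$|J|\le(2/q)|J\cap\Omega|+Cu^{-2}n\log^2n.$$

Consequently,

$$\#\{(i,j):|B'_{ij}|\ge u\}\le(2/q)\,\#\{(i,j)\in\Omega:|B'_{ij}|\ge u/2\}+Cu^{-2}n\log^2n.$$

Multiply by $4u^2$ and sum over the $O(\log n)$ levels. The entries smaller than $2n^{-1/2}$ in absolute value contribute at most $4m$ to $\|B'\|_F^2$. This proves (3.11). □

### 3.3. Rank analysis

**Theorem 3.5.** *Let Assumption A hold, fix $L$, and let $\mu=\sigma\sqrt q\,\theta$. The following statements hold uniformly for $\theta\in I_L$.*

(a) *Every solution of (1.1) has rank $(\varphi(\theta)^{3/5}+o_P(1))K$.*

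(b) *Let $\xi_n\to0$ be deterministic. If $F_\theta(H)\le v(\theta)+\xi_nN^2$, then $\operatorname{rank}(M+H)\ge(\varphi(\theta)^{3/5}-o_P(1))K$.*

(c) *Suppose that $s_r(X^*)/(\sigma r\sqrt n)\to\infty$, and fix $c>0$. With high probability, for $\theta\ge(1+c)\theta_+$ every solution of (1.1) has rank exactly $r$.*

*Proof.* Fix $\eta\in(0,1)$ and put $\zeta=\eta^{1/3}$. We work on the events of Lemmas 2.1, 3.3 and 3.4.

*Lower bound.* Let $F_\theta(H)\le v(\theta)+\eta N^2$. Starting from $\Delta_0=\Delta$, apply Lemma 3.4 repeatedly with $\alpha=\sqrt\epsilon$ to obtain $\Delta_1,\Delta_2,\dots$.

Zeroing rows and columns increases neither rank nor nuclear norm. So each $\Delta_j$ is the sum of a matrix of rank at most $2r$ and a matrix of nuclear norm at most $Cr\sqrt n$. Separating its first $2r$ singular values gives

$$\|\Delta_j\|_*\le\sqrt{2r}\,\|\Delta_j\|_F+Cr\sqrt n.$$

By (2.2), for large $n$,

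$$\|\Delta_{j+1}\|_F\le C\sqrt\eta\,N+C\log^{3/2}n\,\big(\epsilon^{3/4}\|\Delta_j\|_F+\epsilon^{1/4}N\big)\le\tfrac12\|\Delta_j\|_F+C\sqrt\eta\,N.$$

Since $\|\Delta_0\|_F\le Cr\sqrt n$, after $O(\log n)$ rounds the norm is at most $C\sqrt\eta\,N$.

Let a prime denote the zeroing of all the $O(\alpha n\log n)$ rows and columns selected in these rounds. By (2.3), each row and column of $S_0$ has squared norm $\prec N^2/n$. Hence $\|S_0-S_0'\|_F^2\prec\alpha N^2$, whichever rows and columns were selected. Moreover,

$$\Delta'=(M+H)'-(M+Y)'-S_0',\qquad M+Y\in T.$$

So, with high probability, $S_0$ is within $C\sqrt\eta\,N$ in Frobenius norm of a matrix of rank at most $\operatorname{rank}(M+H)+2r$.

On the other hand, $S_0$ has at least $\nu(\theta+\zeta h)$ singular values above $\zeta h$. The Eckart–Young theorem gives

$$\operatorname{rank}(M+H)\ge\nu(\theta+\zeta h)-2r-\frac{C\eta N^2}{\zeta^2h^2}\ge\nu(\theta+\zeta h)-C\zeta K. \tag{3.12}$$

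*Upper bound.* Let $H$ minimize $F_\theta$. Then $\Lambda=W-\mathcal QH$ belongs to $\theta\,\partial\|M+H\|_*$, so at least $\operatorname{rank}(M+H)$ singular values of $\Lambda$ equal $\theta$. By (3.5),

$$\Lambda=(W-S_0)-Y-E-\mathcal Q\Delta.$$

At most $\nu(\theta-2\zeta h)$ singular values of $W-S_0$ exceed $\theta-2\zeta h$. At most $C\zeta K$ singular values of $\mathcal Q\Delta$ exceed $\zeta h$. Also $\operatorname{rank}Y\le2r$ and $\|E\|_2<\zeta h$. Weyl's inequalities give

$$\operatorname{rank}(M+H)\le\nu(\theta-2\zeta h)+C\zeta K. \tag{3.13}$$

By Lemma 2.1, the right-hand sides of (3.12) and (3.13) are $(\varphi(\theta)^{3/5}+O(\zeta))K$. As $\eta$ is arbitrary, (a) and (b) follow.

*Exact rank.* In case (c) we have $\vartheta=\theta_++h$ and $S_0=0$. Lemma 3.3(c) gives $\|\mathcal Q\Delta\|_F=o(\sqrt n)$. By (3.5),

$$s_{r+1}(\Lambda)\le\|\Lambda_\perp\|_2+\|\mathcal Q\Delta\|_F\le\theta_++o(\sqrt n)<\theta.$$

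So the rank is at most $r$. It is at least $r$ because $\|H\|_F\le Cr\sqrt n<s_r(M)$. □

## 4. The rank of the solutions of (1.2)

It remains to find the value of $\theta$ selected by the constraint. All solutions $X_\theta$ of (1.1) have the same residual, namely

$$b-\mathcal AX_\theta=\mu\,\mathcal P_{\mathcal C}(b/\mu),\qquad\mathcal C=\{\lambda:\|\mathcal A^*\lambda\|_2\le1\}.$$

Thus $d(\theta)=\|\mathcal AX_\theta-b\|^2-\|\omega\|^2$ is well defined and continuous.

**Lemma 4.1.** *Uniformly for $\theta\in I_L$,*

$$\frac{d(\theta)}{r\sqrt{mn}}=\psi(\theta)+o_P(1),\qquad\psi(\theta):=2+\frac{\theta^2-\theta_+^2}{\sqrt{mn}}-\varphi(\theta).$$

*Proof.* Let $H$ minimize $F_\theta$, and put $w=\|M+H\|_*-\|M\|_*$. By (2.1), $d(\theta)=2v(\theta)-2\theta w$. Since $v(\theta')\le v(\theta)+(\theta'-\theta)w$, for $0<\ell<\theta$ we have

$$\frac{v(\theta+\ell)-v(\theta)}\ell\le w\le\frac{v(\theta)-v(\theta-\ell)}\ell.$$

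The derivative

$$v_0'(\theta)=\langle W,UV^\top\rangle-r\theta+\|\mathcal D_\theta W\|_*$$

is $CK$-Lipschitz on $I_{L+1}$, by Lemma 2.1. Take $\ell=\sqrt\eta\,h$ and apply Lemma 3.3(a) on $I_{L+1}$. This gives

$$|w-v_0'(\theta)|\le C\eta N^2/\ell+CK\ell\le C\sqrt\eta\,r\sqrt n.$$

Hence $d(\theta)=2v_0(\theta)-2\theta v_0'(\theta)+o_P(rn)$. A direct calculation shows that

$$2v_0(\theta)-2\theta v_0'(\theta)=r\theta^2-\|\mathcal P_TW\|_F^2-\sum_i\big(s_i(W)^2-\theta^2\big)_+.$$

Now use (2.4), (2.7) and $\theta_+^2=m+n+2\sqrt{mn}$. □

We can now prove the main result. The bound $\delta$ may depend on the data.

**Theorem 4.2.** *Let Assumption A hold, and suppose that $t$ in (1.4) is bounded in probability.*

(a) *Every solution of (1.2) has rank $((2-t)_+^{3/5}+o_P(1))K$.*

(b) *Let $\xi_n\to0$ be deterministic. Every feasible point of (1.2) whose objective value is within $\xi_n\sigma r^{7/5}n^{1/10}$ of the optimum has rank at least $((2-t)_+^{3/5}-o_P(1))K$.*

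(c) *Suppose also that $s_r(X^*)/(\sigma r\sqrt n)\to\infty$, and fix $c>0$. With high probability, if $t\ge2+c$, then every solution of (1.2) has rank exactly $r$.*

*Proof.* It suffices to work on the event $|t|\le t_0$ for an arbitrary fixed $t_0$. Note that $\varphi(\theta_+-Lh)\asymp L^{5/2}$. We can therefore fix $L$ so that, for large $n$, $\psi$ is below $-t_0-1$ at the left end of $I_L$ and above $t_0+1$ at the right end.

By Lemma 4.1 and continuity, with high probability some $\theta\in I_L$ satisfies $\|\mathcal AX_\theta-b\|=\delta$. For this $\theta$,

$$\psi(\theta)=t+o_P(1). \tag{4.1}$$

If $\theta\le\theta_+$, then $\psi(\theta)=2-\varphi(\theta)+O(\epsilon)$. If $\theta>\theta_+$, then $\varphi(\theta)=0$ and $\psi(\theta)>2$. In both cases

$$\varphi(\theta)=(2-t)_++o_P(1).$$

By (2.1), every feasible $X$ satisfies

$$F_\theta\big(\sqrt q(X-X^*)\big)\le v(\theta)+\sqrt q\,\theta\,(\|X\|_*-\|X_\theta\|_*).$$

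Thus $X_\theta$ solves (1.2), and every solution of (1.2) solves (1.1). Since $N^2=r^{7/5}n^{3/5}$, the points in (b) minimize $F_\theta$ up to $O(\xi_nN^2)$. Parts (a) and (b) now follow from Theorem 3.5.

If $t\ge2+c$, then (4.1) gives $\theta\ge(1+c')\theta_+$ for a constant $c'>0$. Theorem 3.5(c) then proves (c). □

In practice one may know $\sigma$ but not $\|\omega\|$. For fixed rank, the fluctuations of $\|\omega\|^2$ are of the same order as the threshold, which leads to a limit law. Let $\Phi$ be the standard normal distribution function.

**Corollary 4.3.** *Let Assumption A hold with $r$ fixed. Let $\delta^2=\sigma^2(p+\kappa\sqrt{2p})$, where $p=|\Omega|$ and $\kappa\ge0$ is fixed. Then*

$$\mathbb P\big(\text{every solution of (1.2) has rank }r\big)\longrightarrow\Phi\big(\kappa-r\sqrt{2/q}\big).$$

*Proof.* By the central limit theorem, $t$ converges in law to $\sqrt{2q}\,(\kappa-Z)/r$, with $Z$ standard normal. This law has no atom at $2$. The extra hypothesis of Theorem 4.2(c) holds because $r$ is fixed. Parts (a) and (c) show that the probability tends to $\mathbb P(\sqrt{2q}\,(\kappa-Z)/r>2)$. □

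The bound suggested in [4, Section III] corresponds to $\kappa=2$. With $r=2$ and $q=1/2$, it gives the correct rank with limiting probability $\Phi(-2)\approx0.023$.

## 5. Lower bounds for the LADM

In this section $\delta=\|\omega\|$, as in [19], and we restore the original scaling.

### 5.1. The rank of the iterates

**Corollary 5.1.** *Under Assumption A, for all $\beta>0$, all $0<\tau<1$ and all initial points, the sequence generated by (1.3) satisfies*

$$\liminf_{k\to\infty}\operatorname{rank}X^k\ge(2^{3/5}-o_P(1))K.$$

*The same bound holds for every sequence that converges to a solution of (1.2).*

*Proof.* Problem (1.2) is strictly feasible, and the LADM converges to a solution by [19, Theorem 4.3]. Rank is lower semicontinuous, so Theorem 4.2(a) applies with $t=0$. □

In particular, with high probability an implementation whose iterates retain only $O(r)$ singular triplets cannot converge to a solution.

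### 5.2. The number of iterations

Put $\mu_+=\sigma\sqrt q\,(\sqrt m+\sqrt n)$.

**Theorem 5.2.** *Let Assumption A hold with $q<1$, and start (1.3) from $X^0=0$, $\lambda^0=0$. Let $\beta>0$, $\tau\in(0,1]$ and $k$ be deterministic; they may depend on $n,\Sigma,\sigma$. Then every solution $\hat X$ of (1.2), with its multiplier $\hat\lambda$, satisfies*

$$\frac{\|\lambda^k-\hat\lambda\|}{\|\hat\lambda\|}\ge1-2k\beta\mu_+-o_P(1), \tag{5.1}$$

$$\frac{\|X^k-\hat X\|_F}{\|\hat X\|_F}\ge\sqrt{1-q}-\frac{k\sqrt n}{\beta\|X^*\|_F}-o_P(1). \tag{5.2}$$

*Consequently, if*

$$k^2\le\frac{\sqrt{1-q}}9\cdot\frac{\|X^*\|_F}{\mu_+\sqrt n}, \tag{5.3}$$

*then with high probability at least one of the two relative errors exceeds $\frac12\sqrt{1-q}$.*

*Proof.* By the proof of Theorem 4.2, $\hat X$ solves (1.1) with $\mu=(1+o_P(1))\mu_+$. Lemma 3.3 gives, with high probability,

$$\|\mathcal A(\hat X-X^*)\|\le C\sigma\sqrt{rn}=o(\|\omega\|),\qquad\|\hat X-X^*\|_F\le C\sigma r\sqrt n=o(\|X^*\|_F). \tag{5.4}$$

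The multiplier is a nonnegative multiple of $b-\mathcal A\hat X$. Since $\hat X\ne0$, it satisfies $\|\mathcal A^*\hat\lambda\|_2=1$. Hence $\hat\lambda=(b-\mathcal A\hat X)/\mu$, so that $\|\hat\lambda\|=\|\omega\|/\mu$ and $\|\hat\lambda-\omega/\mu\|=o_P(\|\hat\lambda\|)$.

Let $b^*=\mathcal AX^*$, and consider the noiseless step $\mathcal T:(X,y)\mapsto(X^+,y^+)$ given by

$$X^+=\mathcal D_{\tau/\beta}\big(X-\tau\mathcal A^*(\mathcal AX-b^*-y)\big),\qquad y^+=y+b^*-\mathcal AX^+.$$

With $\mathcal R=\tau^{-1}\mathcal I-\mathcal A^*\mathcal A\succeq0$, it satisfies

$$\mathcal R(X-X^+)\in\beta^{-1}\partial\|X^+\|_*-\mathcal A^*y^+,\qquad y-y^+=\mathcal AX^+-b^*.$$

The right-hand sides form a monotone operator of $(X^+,y^+)$. Therefore $\mathcal T$ is nonexpansive in the seminorm $(\langle X,\mathcal RX\rangle+\|y\|^2)^{1/2}$; this is the proximal point interpretation of [13].

With $y^k=\lambda^k/\beta$, the scheme (1.3) reads

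$$(X^{k+1},y^{k+1})=\mathcal T(X^k,\ y^k+\omega+z^{k+1}),\qquad\|\omega+z^{k+1}\|\le2\|\omega\|.$$

Let $(\bar X^k,\bar y^k)=\mathcal T^k(0,0)$. By induction on the seminorm distance, $\|\lambda^k-\beta\bar y^k\|\le2k\beta\|\omega\|$.

The vector $\bar y^k$ depends only on $X^*$ and $\Omega$. So the distance from $\omega$ to its span is $(1-o_P(1))\|\omega\|$, and $\|\beta\bar y^k-\hat\lambda\|\ge(1-o_P(1))\|\hat\lambda\|$. This proves (5.1) when $k\beta\mu_+\le1$. Otherwise (5.1) is trivial.

Outside $\Omega$, only the shrinkage changes $X^k$, and it does so by at most $\tau\sqrt n/\beta$ per step in Frobenius norm. Thus $\|\mathcal P_{\Omega^c}X^k\|_F\le k\sqrt n/\beta$. Since $X^*\in T$, (2.6) gives

$$\|\mathcal P_{\Omega^c}X^*\|_F=(\sqrt{1-q}+o_P(1))\|X^*\|_F.$$

Together with (5.4), this proves (5.2).

Finally, under (5.3) the product of $2k\beta\mu_+$ and $k\sqrt n/(\beta\sqrt{1-q}\,\|X^*\|_F)$ is at most $2/9$. One of these numbers is therefore at most $\sqrt2/3<1/2$, and the last assertion follows. □

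## 6. Connections to existing work

### 6.1. Connections to the analysis of the LADM

The convergence theory of [19] has since been supplemented by an ergodic $O(1/k)$ rate [12] and by the step-size range $\tau<4/3$ [11]. For related splitting methods in conic programming, local linear convergence is known under regularity conditions; see, e.g., [8]. Theorem 5.2 is consistent with such results. It shows that no fixed penalty makes the primal–dual convergence uniform in the noise level, even on well-conditioned random instances.

The next table evaluates the leading term of (1.5) for the sizes in [19, Tables 2 and 4]. These are values of an asymptotic formula, not computed ranks.

| $(n,r)$ | $(500,10)$ | $(1000,20)$ | $(2000,30)$ | $(3000,50)$ | $(5000,50)$ |
|---|---|---|---|---|---|
| $2^{3/5}K$ | 39 | 78 | 131 | 209 | 256 |

Those experiments use $\beta=2.5/n$ and $\sigma=10^{-3}$, for which $2k\beta\mu_+=10^{-2}k\sqrt{q/n}$. This is at most $0.011$ at each reported average iteration count. For a zero start, (5.1) thus suggests that the runs end while the multiplier is still far from its limit. The stopping test in [19] monitors only the change in $X^k$. This would reconcile the observed ranks with Theorem 4.2. Our results do not question the reported accuracy of the outputs as estimates of $X^*$.

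### 6.2. Connections to rank recovery

Candès and Plan [4] proved stability of (1.2) in Frobenius norm. The closest result on rank is that of Chen, Chi, Fan, Ma and Yan [7]. They show that the solutions of (1.1) are extremely close to matrices of rank $r$ when $\mu$ is a sufficiently large multiple of $\sigma\sqrt{qn}$. Their result allows much sparser sampling and deterministic incoherent matrices. Under Assumption A, Theorem 3.5 identifies $\mu_+$ as the critical penalty and gives the rank in a window below it. This window is the one selected by the discrepancy principle.

Koltchinskii, Lounici and Tsybakov [15] proved rank recovery for a different estimator, which has a closed form. Bunea, She and Wegkamp [3] observed in multivariate regression that the best prediction error and the correct rank occur at different nuclear norm penalties.

For full observation, (1.1) is solved by a single shrinkage. In that case Donoho and Gavish [9] expressed the minimax risk through Marchenko–Pastur integrals, and Li, Li, Chan and Wen [16] studied the choice of the penalty by the discrepancy principle. To our knowledge, the law (1.5), the threshold $t=2$ and Corollary 4.3 are new.

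### 6.3. Sources of the techniques

The correction $Y$ in (3.1) adapts the least squares certificate of [5]. Combining (3.2) with (3.3) is a known route to nonlinear matrix concentration; compare [14]. Inequality (3.11) is a max-norm bound of the type used in [10], and its proof follows the random projection argument for margins in [1]. The steps particular to the present problem are the edge-scale estimate of Lemma 3.2 and the repeated deletion in Theorem 3.5. The latter removes the need for an entrywise bound on the solution.

## 7. Conclusions

Under Assumption A, the model (1.2) with $\delta=\|\omega\|$ has solutions of rank asymptotic to an explicit multiple of $r^{3/5}n^{2/5}$. Every convergent algorithm must eventually produce iterates of at least this rank. When $s_r(X^*)\gg\sigma r\sqrt n$, the sharp threshold for recovering rank $r$ is

$$\delta^2=\|\omega\|^2+(2+o(1))\,\sigma^2r\sqrt{mn}.$$

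For $q<1$, a zero start and a fixed penalty, the LADM also has no primal–dual convergence rate that is uniform in the noise level.

The proofs use a fixed sampling rate, Gaussian noise and uniformly random singular vectors. We have not treated sampling rates that tend to zero.
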